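\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ham}{\operatorname{Ham}}

\title{The Price of Incentive Compatibility in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many additional questions it takes to make an active learning algorithm incentive compatible. The setting is that of adaptive economic experiments, where an analyst infers a subject's preferences from pairwise choices and then pays him. We require that truthful answers be exactly optimal, and that any strategy which spoils the analyst's estimate cost the subject a non-negligible amount.

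Consider an arbitrary family of linear preferences over portfolios of $m$ bets. We show that every algorithm that learns a truthful subject to accuracy $\eta$ can be turned into an incentive compatible mechanism of accuracy $\varepsilon\ge15\eta$. Up to polynomial terms, the number of questions grows by a factor $m^{O(\eta/\varepsilon)}$. We also show that a factor $m^{\Omega(\eta/\varepsilon)}$ must in general be lost, in the number of questions or in the strength of incentives, even by randomized mechanisms. Incentive compatibility is therefore cheap whenever the learner can be run at moderately higher precision, and it can be exponentially expensive otherwise. For type spaces of finite box dimension, $O(\log 1/\varepsilon)$ questions always suffice.
\end{abstract}

\section{Introduction}

We study the cost of adding incentive constraints to an active learner. An experimenter, Alice, wants to know the preferences of a subject, Bob. She has a good adaptive algorithm: if Bob answers honestly, a few pairwise choices reveal his preferences. But Bob knows the algorithm, and he cares only about what he is paid. How much longer must the experiment be if honesty is to be in his interest?

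Echenique and Prasad \cite{EP} introduced this problem. They gave fast mechanisms for two models, multiple price lists and beliefs over finitely many states; the second is approximately incentive compatible. For general type spaces, their mechanism is an exhaustive search through an $\varepsilon$-cover. They asked when the number of questions can be made logarithmic in the size of the cover, and what governs the complexity of incentive compatible learning in general.

To answer these questions one has to keep track of the strength of incentives. A flat fee makes honesty optimal, along with every other strategy. A better device is to draw the question that will be paid before the experiment starts, as in the Prince method \cite{Prince}. However, an algorithm of depth $q$ may have about $2^q$ potential questions, so the ones that Bob actually sees may matter with exponentially small probability. Experimental economists have long objected to designs in which large errors cost the subject almost nothing \cite{Harrison}. We shall therefore ask for a \emph{margin} $\tau$: honesty must be optimal, and making the estimate wrong by more than $\varepsilon$ must cost Bob at least $\tau$. Payoffs are normalized, so $1/\tau$ measures the stakes that Alice needs.

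We find that the answer depends on how much precision Alice's algorithm has to spare. If it can learn Bob's type somewhat more finely than she needs, she can have exact truthfulness, an inverse-polynomial margin and few questions all at once, whatever the shape of the type space. If it cannot, which is the natural situation when her model of Bob is only approximately correct, these three goals may be incompatible.

Adaptive designs are in active use in experimental economics \cite{DOSE}. The theory of incentives in experiments has concentrated on lists of questions that are fixed in advance \cite{ACH18,ACH21,Kumar}. In mechanism design, the overhead caused by incentives has been studied for a fixed social choice function with several agents, where it can be exponential \cite{FS,RSTWZ,DR}, and for welfare maximization with value queries \cite{Dob,DV}. General transformations to exact incentive compatibility \cite{DHKN,COVZ} have a cost that is polynomial in the number of types, and exponentially many calls to the given algorithm can be necessary even with one agent \cite{GLT}. In all of these problems the designer cares about the allocation. Alice does not: she may pay anything that makes Bob reveal his type. This freedom is what makes a general positive result possible, and it prevents those lower bounds from applying. The closest precedent for our positive results is the work of Dughmi and Roughgarden \cite{DRough}, who use random perturbations to make approximation schemes for packing problems truthful.

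\subsubsection*{Summary of results}

Our main results concern \emph{linear environments}. Outcomes are portfolios of long and short positions in $m$ basic bets, together with money, and a type assigns a value to each bet. The distance between two types is their largest disagreement about the value of a portfolio. The set $\Theta$ of types is arbitrary, and $m$ may be infinite. This includes the belief model of \cite{EP}, with any family of beliefs on any state space. An \emph{$\eta$-learner} learns a truthful agent's type to within $\eta$. An \emph{$(\varepsilon,\tau)$-IC mechanism} is exactly truthful and has accuracy $\varepsilon$ and margin $\tau$. We write $N_r$ for the size of a smallest $r$-cover of $\Theta$. Formal definitions are in Section~\ref{sec:model}.

\begin{theorem}\label{thm:upper}
Let $0<15\eta\le\varepsilon\le1$, and suppose that a linear environment with $m$ basic bets has an $\eta$-learner that asks $q$ questions. Put $N=N_{\varepsilon/15}\le 2^q$ and $h=1+\ln N$. Then there is a deterministic $(\varepsilon,\Omega(\varepsilon^3/h))$-IC mechanism that asks at most
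\[
q\cdot\poly(h/\varepsilon)\cdot\min(m,N^2)^{75\eta/\varepsilon}
\]
questions, and pays the agent his choice on the last one.
\end{theorem}

The polynomial and all constants are universal. The last factor is bounded by a constant once $\eta\le\varepsilon/h$. One might suspect that this factor is an artifact of the construction. Our second result shows that its exponent is of the right order.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $0<\eta\le\varepsilon\le1/4$, and let $b\ge2$ be an integer with $\eta/\varepsilon\ge C(\ln b)/b$. There is a linear environment with $m=2b^22^b$ basic bets that has an $\eta$-learner asking $b^2\le(\log_2m)^2$ questions, and in which every $(\varepsilon,\tau)$-IC mechanism with $Q$ questions, randomized or not, satisfies
\[
\max(Q,1/\tau)\ge m^{c\eta/\varepsilon}.
\]
\end{theorem}

This bound applies to all mechanisms, whether or not they make use of the given learner.

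The two theorems locate the complexity that \cite{EP} ask about. Let $q(\eta)$ be the query complexity of $\eta$-learning without incentives, and let $\mathrm{IC}(\varepsilon)$ be the least value of $\max(Q,1/\tau)$ over deterministic $(\varepsilon,\tau)$-IC mechanisms. In every linear environment,
\[
q(\varepsilon)\ \le\ \mathrm{IC}(\varepsilon)\ \le\ q\Big(\frac{\varepsilon}{15h}\Big)\cdot\poly(h/\varepsilon).
\]
So incentive compatible learning reduces to ordinary learning at a scale that is finer by the logarithm of the covering number. We shall see that this change of scale is necessary, up to a power of $\log h$.

With more precision the overhead falls to a factor of two, and linearity is no longer needed. The next result is a form of the revelation principle for pairwise comparisons. It says that a learner can inherit, up to a constant, the margin of any scoring rule, that is, of any menu from which the agent could choose directly.

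\begin{theorem}\label{thm:general}
In any environment with money, if some menu has margin $\tau$ at accuracy $\varepsilon$, then there is a deterministic $(\varepsilon,\tau/4)$-IC mechanism that asks at most $2q\big(\tau/(32\ln(4N_{\tau/8}))\big)$ questions.
\end{theorem}

Finally, we obtain the logarithmic complexity hoped for in \cite{EP} from an assumption on covering numbers alone.

\begin{corollary}\label{cor:dim}
Suppose that a linear environment has $N_r\le(A/r)^D$ for all $r\le1$, where $A\ge2$ and $D$ is a positive integer. For every $\varepsilon\le1$ it has a deterministic $(\varepsilon,\tau)$-IC mechanism with $O(D^2\log(AD/\varepsilon))$ questions and $\tau=\Omega\big(\varepsilon^3/(D\log(A/\varepsilon))\big)$.
\end{corollary}

\section{Example: Paying by the estimate}

An obvious way to incentivize a learner is to fix a menu, estimate Bob's type, and give him the item that is best for the estimate. Suppose that the menu consists of a one-dollar bet on rain and a one-dollar bet on wind. Alice locates each of Bob's two probabilities in an interval of length $1/4$ by bisection, and she breaks ties in favor of rain. If his probabilities are $0.55$ and $0.7$, both fall in $[1/2,3/4]$, and he gets the bet that he likes less. He gains $0.15$ by pretending that the second probability exceeds $3/4$. Finer bisection shrinks such gains but does not eliminate them.

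Here Alice can repair the design by asking Bob to choose between the two bets. In general she would have to hold a tournament among all the items that are nearly tied for first place. A menu that separates all types has exponentially many items, and exponentially many of them may be nearly tied.

She can try to break ties by attaching a random bonus of at most $\beta$ to each of the $n$ items. If the items are tied and the bonuses are uniform, the winner leads by about $\beta/n$, which is too small to detect. If the bonuses are exponentially distributed, with mean about $\beta/\ln n$, the winner leads by about $\beta/\ln n$. A learner with that precision can nearly identify the winner, and a short tournament does the rest. We shall use this observation twice: on the items of a menu, and on the individual bets from which the items are built.

\section{General Preference Elicitation}

\subsection{The model}\label{sec:model}

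An \emph{environment with money} consists of a metric space of types $(\Theta,d)$, a set of outcomes $\OO$, and a utility function $u:\Theta\times\OO\to[-1,1]$ with $|u(\theta,o)-u(\theta',o)|\le d(\theta,\theta')$. A \emph{prospect} is a pair $(o,t)\in\OO\times\RR$, and it is worth $u(\theta,o)+t$ to type $\theta$. A \emph{question} asks the agent to choose between two prospects. The truthful answer is the first prospect if it is worth at least as much as the second, and the second otherwise. Covers of $\Theta$ have their centers in $\Theta$.

An \emph{$\eta$-learner} is a finite binary tree with a question at each internal node and an estimate $\hat\theta\in\Theta$ at each leaf, such that a truthful agent of type $\theta$ reaches a leaf with $d(\theta,\hat\theta)\le\eta$. Let $q(\eta)$ be the least depth of an $\eta$-learner; we take all depths to be at least one.

A \emph{deterministic mechanism} is a finite binary tree of questions whose leaves carry an estimate and a prospect to be paid. A \emph{randomized mechanism} with $Q$ questions is a distribution over such trees of depth at most $Q$. The agent sees only the questions, and maximizes his expected payoff. A \emph{strategy} is any rule for answering. It may be randomized, and it need not be consistent with any type.

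\begin{definition}
Let $\tau>0$. A mechanism is \emph{$(\varepsilon,\tau)$-IC} if, for every type $\theta$ and every strategy, the expected payoff of the strategy is below that of truthful answers by at least
\[
\tau\cdot\Pr[d(\theta,\hat\theta)>\varepsilon],
\]
where the probability is computed under the strategy.
\end{definition}

Thus truthful answers are exactly optimal. Moreover, an agent who comes within $\nu\tau$ of his optimal payoff, by whatever means, is learned to accuracy $\varepsilon$ with probability at least $1-\nu$. This is a quantitative form of the requirement, discussed at the end of Section~4 of \cite{EP}, that best-responding agents be learned accurately.

\begin{definition}
An environment is \emph{linear} if $\OO$ is a convex subset of a real vector space with $\OO=-\OO$, each type is a linear functional with $u(\theta,o)=\theta(o)$, and $d(\theta,\theta')=\sup_{o\in\OO}|\theta(o)-\theta'(o)|$. We call the elements of $\OO$ \emph{bets}. The environment has \emph{$m$ basic bets} if $\OO$ is the convex hull of a set of $m$ bets that is closed under negation.
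\end{definition}

If the types are beliefs over $n$ states and $\OO=[-1,1]^n$, then $d$ is twice the total variation distance, and a prospect is just a vector of rewards, as in \cite{EP}. Other choices of $\OO$ give the Kolmogorov and bounded Lipschitz distances between beliefs, or linear preferences over attributes under any norm. In a linear environment the analyst can \emph{measure} $\theta(o)$ to within $\kappa$ with $\lceil\log_2(1/\kappa)\rceil$ questions, by comparing $(o,0)$ with $(0,t)$ and bisecting on $t$.

\subsection{Breaking ties in a menu}

A \emph{menu} is a set of prospects, called items, with bounded amounts of money. Each item is labeled with an estimate. An item is \emph{$\beta$-optimal} for $\theta$ if its value to $\theta$ is within $\beta$ of the supremum over the menu. The menu has \emph{margin $\tau$ at accuracy $\varepsilon$} if, for every $\theta$, each item whose label is farther than $\varepsilon$ from $\theta$ is worth at least $\tau$ less than that supremum.

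The following lemma turns approximate knowledge of the best items into exact truthfulness. Its use of exponential shifts follows the graph decompositions of Miller, Peng and Xu \cite{MPX}.

\begin{lemma}\label{lem:ties}
Let a menu of $n$ items have margin $\tau$ at accuracy $\varepsilon$. Let $0<\beta<\tau$ and $\kappa=\beta/(8\ln(4n))$. Suppose that a tree of questions of depth $Q_0$ outputs a nonempty set $J$ of items and numbers $(v_j)_{j\in J}$ such that, whenever a type $\theta$ answers truthfully,
\begin{enumerate}
\item $J$ contains every item that is $\beta$-optimal for $\theta$, and
\item each $v_j$ is within $\kappa$ of the value of item $j$ to $\theta$.
\end{enumerate}
Then there is a deterministic $(\varepsilon,\tau-\beta)$-IC mechanism that asks at most $2Q_0$ questions and pays the choice made on the last one.
\end{lemma}

\begin{proof}
Add to each item $j$ a monetary bonus $r_j$. The bonuses are independent and exponential with rate $\lambda=\ln(4n)/\beta$. With probability at least $3/4$ they are all at most $\beta$.

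Fix a leaf. Call $v_j+r_j$ the score of $j\in J$, and call $j$ a \emph{finalist} if its score is within $2\kappa$ of the highest. Suppose $|J|\ge Q_0+2$. Condition on the index and the value $t$ of the $(Q_0+2)$-th highest score, and on the set of $Q_0+1$ indices above it. The scores of these indices are then independent, and by memorylessness each is at most $t+2\kappa$ with probability at most $2\kappa\lambda=1/4$. If there are $Q_0+2$ or more finalists, all of these scores are at most $t+2\kappa$. This has probability at most $4^{-Q_0-1}$. There are at most $2^{Q_0}$ leaves, so we can fix bonuses in $[0,\beta]$ for which every leaf has at most $Q_0+1$ finalists.

The mechanism runs the tree and then a knockout tournament among the finalists, bonuses included. (A lone finalist is compared with itself.) It pays the winner and outputs the winner's label.

Every strategy leads to an item of the menu with bonuses, and this menu has margin $\tau-\beta$. It remains to check that a truthful agent receives a best item of this menu. Let $j^*$ be one. Before the bonuses it was $\beta$-optimal, so $j^*\in J$. Scores are within $\kappa$ of true values, so $j^*$ is a finalist. Hence the winner of the tournament is worth as much as $j^*$.
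\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For each point of a smallest $(\tau/8)$-cover, keep one item that is $(\tau/4)$-optimal for it. For every type, some retained item is $(\tau/2)$-optimal in the original menu. So the retained menu has at most $N_{\tau/8}$ items and margin $\tau/2$. Apply Lemma~\ref{lem:ties} with $\beta=\tau/4$. The tree is a $\kappa$-learner, $J$ is the whole retained menu, and $v_j$ is the value of item $j$ to the estimated type.
\end{proof}

\section{Linear Preferences}

We now show that every linear environment has a menu with a good margin. We then show how to search this menu with a learner that is too coarse for Lemma~\ref{lem:ties}.

\subsection{A menu based on a market scoring rule}

Fix $\varepsilon\le1$ and put $\delta=\varepsilon/15$. Let $\theta_1,\dots,\theta_N$ be a smallest $\delta$-cover. If $N=1$ there is nothing to learn, so assume $N\ge2$. Put
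\[
h=1+\ln N,\qquad a=\frac{\delta}{4h}.
\]
Choose a set $B=-B$ of bets such that
\begin{equation}\label{eq:witness}
\max_{f\in B}\,\big(\theta_i(f)-\theta_j(f)\big)\ge d(\theta_i,\theta_j)-\delta\qquad\text{for all }i,j.
\end{equation}
We can take the basic bets, or two opposite bets for each pair $\{i,j\}$. So we may assume $|B|\le\min(m,N^2)$. We regard types as vectors in $[-1,1]^B$.

For $p\in\RR^B$ define
\[
\Phi(p)=a\ln\Big(\frac1N\sum_ie^{p\cdot\theta_i/a}\Big),\qquad
w_i(p)=\frac{e^{p\cdot\theta_i/a}}{\sum_je^{p\cdot\theta_j/a}},\qquad
y(p)=\sum_iw_i(p)\theta_i .
\]
Here $\Phi$ is the cost function of Hanson's logarithmic market scoring rule \cite{Hanson}, with the points of the cover playing the role of states. Its gradient $y(p)$ is the vector of market prices.

Fix an integer $k\ge2/(a\delta)$ and a vector of \emph{commissions} $\xi\in[2\delta,3\delta]^B$. A \emph{basket} is a vector $p\in\RR^B$ whose entries are nonnegative multiples of $1/k$, with $\|p\|_1\le1$. The number of baskets is $n\le(|B|+1)^k$. For each basket, the menu offers the bet $\sum_fp_ff\in\OO$ at the price $\Phi(p)+\xi\cdot p$. The value of the basket to type $\theta$, and the gradient of this value, are
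\[
V_\theta(p)=p\cdot(\theta-\xi)-\Phi(p),\qquad g^\theta(p)=\theta-\xi-y(p).
\]

We record three inequalities. Let $e_f$ be the unit vector of coordinate $f$. For baskets $p,p'$ and real $s$,
\begin{align}
V_\theta(p)&\le\delta/4-\delta\|p\|_1,\label{eq:small}\\
V_\theta(p+se_f)&\ge V_\theta(p)+s\,g^\theta_f(p)-\frac{s^2}{2a},\label{eq:smooth}\\
V_\theta(p')&\le V_\theta(p)+(p'-p)\cdot g^\theta(p)-\frac a2\|y(p')-y(p)\|_\infty^2.\label{eq:concave}
\end{align}
For \eqref{eq:small}, take $\theta_i$ within $\delta$ of $\theta$, and use $\Phi(p)\ge p\cdot\theta_i-a\ln N$ and $\xi_f\ge2\delta$. Inequality \eqref{eq:smooth} is Hoeffding's lemma for the variable $\theta_i(f)\in[-1,1]$ with $i\sim w(p)$. For \eqref{eq:concave}, direct substitution gives
\[
\Phi(p')-\Phi(p)-(p'-p)\cdot y(p)=a\,\mathrm{KL}\big(w(p)\,\|\,w(p')\big).
\]
By Pinsker's inequality this is at least $\frac a2\|w(p)-w(p')\|_1^2\ge\frac a2\|y(p)-y(p')\|_\infty^2$.

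\begin{lemma}\label{lem:market}
The baskets can be labeled so that the menu has margin $\tau_0=a\delta^2/4=\delta^3/(16h)$ at accuracy $\varepsilon$.
\end{lemma}

\begin{proof}
Call $p$ \emph{acceptable} to $\theta$ if $V_\theta(p)>\max_{p'}V_\theta(p')-\tau_0$. Since $V_\theta(0)=0$ and $\tau_0\le\delta/4$, an acceptable basket has $\|p\|_1\le1/2$ by \eqref{eq:small}.

Let $p$ be acceptable to $\theta$, and suppose that $g_f^\theta(p)\ge\delta$ for some $f$. Choose a multiple $s$ of $1/k$ in $[a\delta/2,a\delta]$. Then $p+se_f$ is a basket, and by \eqref{eq:smooth} it is better than $p$ by at least $s\delta/2\ge\tau_0$, a contradiction. So $\theta(f)-y_f(p)<4\delta$ for all $f\in B$. Since $B=-B$, we get $|\theta(f)-y_f(p)|<4\delta$.

Two types to which $p$ is acceptable therefore differ by at most $8\delta$ on $B$. Their nearest cover points differ by at most $10\delta$ on $B$, and so are within $11\delta$ of each other by \eqref{eq:witness}. The two types are thus within $13\delta\le\varepsilon$. Label $p$ with any type to which it is acceptable, or arbitrarily if there is none.
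\end{proof}

\subsection{Type spaces of finite dimension}

Lemmas~\ref{lem:ties} and~\ref{lem:market} are enough when high precision is cheap. The learner in the next proof uses a standard random projection argument, as in \cite{HK}.

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Take $k=\lceil2/(a\delta)\rceil$, so that $\ln n=O(h^2/\varepsilon^2)$. Lemma~\ref{lem:ties}, with $\beta=\tau_0/2$ and a $\kappa$-learner, gives an $(\varepsilon,\tau_0/2)$-IC mechanism with $2q(\kappa)$ questions, where $\kappa=\Omega(\varepsilon^5/h^3)$. Since $h=O(D\log(A/\varepsilon))$, it suffices to show that $q(2r)=O(D^2\log(A/r))$ for $r\le1$.

Apply \eqref{eq:witness} at scale $r/8$. We obtain a set $B'$ of $L\le(8A/r)^{2D}$ bets such that any two types at distance more than $r$ differ by more than $3r/8$ on some bet in $B'$. Let $o=\frac1L\sum_{f\in B'}U_ff\in\OO$, with the $U_f$ independent and uniform on $[-1,1]$. Put $s=r^2/(121L^2A)$. For two types at distance more than $r$, conditioning on all but one of the $U_f$ gives
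\[
\Pr\big[|\theta(o)-\theta'(o)|\le4s\big]\le11sL/r=\sqrt{s/A}.
\]
A smallest $s$-cover has at most $(A/s)^{2D}$ pairs. By a union bound, there are $4D+1$ bets such that any two points of this cover at distance more than $r$ differ by more than $4s$ on one of them.

Measure each of these bets to within $s$. If two types give the same answers, their nearest cover points differ by at most $4s$ on each bet, so the two types are within $r+2s\le2r$. The number of questions is $(4D+1)\lceil\log_2(1/s)\rceil=O(D^2\log(A/r))$.
\end{proof}

\subsection{A mechanism for coarse learners}

Now suppose that we are given only an $\eta$-learner of depth $q$, with $\eta\le\delta$. Its estimates form an $\eta$-cover, so $N\le2^q$. Increasing $\eta$ if necessary, we may assume $\eta\ge\delta/h$. Set
\[
k=\Big\lceil\frac{14}{(a\eta)^2}\Big\rceil,\qquad
\mu=\frac1{ak},\qquad
\beta=\frac\mu{2k},\qquad
\kappa=\frac{\beta}{8\ln(4n)} .
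\]
Then $k\ge2/(a\delta)$, $\kappa\le\beta\le\mu\le\eta$ and $\beta\le\tau_0/2$. The quantities $k$, $\ln n$ and $1/\kappa$ are all bounded by $\poly(h/\varepsilon)$.

The learner's estimate is far too rough for Lemma~\ref{lem:ties}, and there are too many bets to measure them all. The plan is to measure only those bets that the agent is close to wanting to buy. Suitable commissions ensure that there are few of them.

\begin{lemma}\label{lem:comm}
Let $K=(4|B|)^{5\eta/\delta}\,(q+\ln(4n))$. There is a vector $\xi\in[2\delta,3\delta]^B$ with the following property. For every estimate $\hat\theta$ of the learner and every basket $p$, if $g_f^{\hat\theta}(p)\le2\eta$ for all $f$, then the set
\[
S(\hat\theta,p)=\{f\in B:g_f^{\hat\theta}(p)\ge-3\eta\}
\]
has at most $K$ elements.
\end{lemma}

\begin{proof}
Let $\xi_f=3\delta-E_f$, where the $E_f$ are independent and exponential with rate $\lambda=\ln(4|B|)/\delta$. With probability at least $3/4$, all $E_f$ are at most $\delta$.

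Fix $\hat\theta$ and $p$. Each $g_f^{\hat\theta}(p)$ is a constant plus $E_f$. Conditional on $S(\hat\theta,p)=S$, the coordinates in $S$ are independent, and each exceeds $2\eta$ with probability at least $e^{-5\eta\lambda}$. If $|S|>K$, the probability that none does is at most $\exp(-Ke^{-5\eta\lambda})=e^{-q}/(4n)$. There are at most $2^qn$ pairs $(\hat\theta,p)$, so the property fails with probability at most $1/4$.
\end{proof}

Fix such a vector $\xi$. The following procedure is a coordinate ascent of the kind used for regularized maximum entropy estimation \cite{DPS}. To \emph{buy} or \emph{sell} $f$ means to raise or lower $p_f$ by $1/k$.

\begin{enumerate}
\item Run the learner to obtain $\hat\theta$. Set $p\leftarrow0$.
\item Repeat the following round.
\begin{enumerate}
\item If $g_f^{\hat\theta}(p)>2\eta$ for some $f$, buy $f$ and start a new round.
\item Otherwise, measure $\theta(f)$ to within $\kappa$ for each $f\in S(\hat\theta,p)\cup\supp p$. Let $\tilde g_f$ be the resulting estimate of $g_f^\theta(p)$.
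\item If some measured $f$ has $\tilde g_f\ge2\mu$, buy it. Failing that, if some $f\in\supp p$ has $\tilde g_f\le-2\mu$, sell it. If neither is possible, go to step 3.
\end{enumerate}
\item Let $J$ be the set of baskets supported in $S(\hat\theta,p)$. Output $J$, together with the values of its baskets computed from the last measurements.
\end{enumerate}

If a purchase would leave the set of baskets, or if $k^2$ rounds end without reaching step 3, the procedure aborts and outputs $J=\{0\}$ with value $0$.

\begin{proposition}\label{prop:search}
If type $\theta$ answers truthfully, the procedure does not abort, $J$ contains every basket that is $\beta$-optimal for $\theta$, and the reported values are correct to within $\kappa$.
\end{proposition}

\begin{proof}
Write $g=g^\theta$. It differs from $g^{\hat\theta}$ by at most $\eta$ in each coordinate. A bet is bought only if $g_f(p)\ge\mu$, and sold only if $g_f(p)\le-\mu$. By \eqref{eq:smooth}, each trade raises $V_\theta$ by at least $\mu/k-1/(2ak^2)=\beta$. So $V_\theta(p)\ge0$ throughout, and \eqref{eq:small} gives $\|p\|_1\le1/4$. Hence every purchase yields a basket. By \eqref{eq:small} again, there are at most $\delta/(4\beta)=a\delta k^2/2\le k^2-1$ trades. The procedure does not abort.

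Let $p$ be the final basket. Then $g_f(p)\le3\mu$ for every measured $f$, and $g_f(p)<-2\eta$ for every other $f$. Also $g_f(p)\ge-3\mu$ on $\supp p$. So $(p'-p)\cdot g(p)\le6\mu$ for every basket $p'$.

Now let $p'$ be $\beta$-optimal. Then $V_\theta(p')\ge V_\theta(p)-\mu$, and \eqref{eq:concave} gives
\[
\|y(p')-y(p)\|_\infty^2\le14\mu/a\le\eta^2 .
\]
Take $f\in\supp p'$. Selling $f$ from $p'$ gains at most $\beta=\mu/(2k)$, and by \eqref{eq:smooth} it gains at least $(-g_f(p')-\mu/2)/k$. Thus $g_f(p')\ge-\mu\ge-\eta$. Replacing $p'$ by $p$, and then $\theta$ by $\hat\theta$, changes this coordinate by at most $\eta$ each time. So $g_f^{\hat\theta}(p)\ge-3\eta$, which shows that $p'\in J$.

The last claim holds because baskets have $\ell_1$ norm at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A basket has at most $k$ nonzero entries. By Lemma~\ref{lem:comm}, whatever the answers are, the procedure asks at most
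\[
Q_0=q+k^2(K+k)\lceil\log_2(1/\kappa)\rceil\le q\cdot\poly(h/\varepsilon)\cdot(4|B|)^{5\eta/\delta}
\]
questions. Lemma~\ref{lem:market}, Proposition~\ref{prop:search} and Lemma~\ref{lem:ties} give an $(\varepsilon,\tau_0/2)$-IC mechanism with at most $2Q_0$ questions. Finally, $(4|B|)^{5\eta/\delta}\le4^5|B|^{75\eta/\varepsilon}$. If $\eta$ was increased to $\delta/h$, the factor is at most $e^{10}$, because $4|B|\le4N^2\le e^{2h}$.
\end{proof}

\section{The Price Can Be Exponential}

\subsection{A chained experiment}

We prove Theorem~\ref{thm:lower} with an experiment in $T$ stages, where the answers at one stage tell the analyst which questions to ask at the next. Fix integers $b,T\ge2$ and a number $\eta\in(0,1/4]$. Let
\[
Z=\{1,\dots,T\}\times\{\pm1\}^b\times\{1,\dots,b\},
\]
and let $\OO$ be the unit ball of $\ell_1(Z)$. There are $2Tb2^b$ basic bets, types are vectors in $\RR^Z$, and $d$ is the $\ell_\infty$ distance.

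For a sequence $x=(x^1,\dots,x^T)$ of blocks $x^i\in\{\pm1\}^b$, with $x^0=(1,\dots,1)$, define
\[
\theta_x(i,z,s)=\frac{x^i_s}{2}\,\max\Big(0,\,1-\frac{8\Ham(z,x^{i-1})}{b}\Big),
\]
where $\Ham$ is the Hamming distance. The type space consists of these prototypes, each allowed an idiosyncratic error of at most $\eta$:
\[
\Theta=\{\theta\in\RR^Z:\|\theta-\theta_x\|_\infty\le\eta\text{ for some }x\}.
\]

Learning is easy. Once the analyst knows $x^{i-1}$, she finds $x^i_s$ by asking whether the bet $(i,x^{i-1},s)$ is better than nothing. This is an $\eta$-learner with $Tb$ questions.

Say that $\theta$ \emph{imitates} $\theta'$ if he answers every question as $\theta'$ would. The only incentive constraints that we use are those for imitation, and we allow them to hold approximately.

\begin{proposition}\label{prop:lower}
Let $\sigma=e^{-\eta b/4000}$, and assume $\sigma\le\min(\eta/4,1/b)$. Consider a randomized mechanism with $Q\le1/\sigma$ questions in which no type gains more than $\zeta\ge0$ in expectation by imitating another. Then there are two types at distance $1$, each of whom loses at most
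\[
2^{2-T}+\frac{25\zeta+192\sigma}{\eta}
\]
in expectation by imitating the other.
\end{proposition}

The idea is as follows. To reward honesty at stage $i+1$, the mechanism must pay with bets $(i+1,z,s)$ for which $z$ is close to the reported $x^i$. By changing a small fraction of his answers at stage $i$, the agent can reach exponentially many nearly disjoint portfolios of this kind. He may happen to like one of them, and the mechanism has too few questions to find out which. To deter him, it must put much more weight on stage $i$ than on stage $i+1$. The weights then decay geometrically, and almost nothing is at stake in the last stage.

\subsection{Two lemmas}

The first lemma will show that the portfolios are nearly disjoint.

\begin{lemma}\label{lem:overlap}
Let $F:\{\pm1\}^b\to[0,\infty)$ vanish outside a Hamming ball of radius $b/4$. Let $z$ be uniform. Let $z',z''$ be obtained from $z$ independently, by flipping each bit with probability $\rho\le1/2$. Then $\E\min(F(z'),F(z''))\le e^{-\rho b/8}\,\E F(z)$.
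\end{lemma}

\begin{proof}
Let $r=1-2\rho$ and $(\mathsf T_rG)(z)=\E[G(z')\mid z]$. Bonami's hypercontractive inequality states that $\|\mathsf T_rG\|_2\le\|G\|_{1+r^2}$ for all $G$, with norms taken under the uniform distribution \cite[Chapter 9]{OD}. The ball has measure at most $e^{-b/8}$ by Hoeffding's inequality. Using H\"older's inequality in the last step,
\[
\E\min(F(z'),F(z''))\le\|\mathsf T_r\sqrt F\|_2^2\le\|\sqrt F\|_{1+r^2}^2\le\big(e^{-b/8}\big)^{\frac{1-r^2}{1+r^2}}\,\E F(z).
\]
Finally, $(1-r^2)/(1+r^2)\ge2\rho(1-\rho)\ge\rho$.
\end{proof}

The second lemma will show that a liking for one portfolio goes unnoticed. Calculations of this kind are standard in adaptive sensing \cite{ACD,PW}.

\begin{lemma}\label{lem:hide}
Suppose that a randomized algorithm adaptively tests at most $Q$ affine inequalities in $\gamma\in\RR^R$. Let $\Delta_j$ be the total variation distance between its outputs when $\gamma\sim\mathcal N(0,s^2I)$ and when $\gamma\sim\mathcal N(\alpha e_j,s^2I)$, where $\alpha>0$. Then $\frac1R\sum_j\Delta_j\le\frac{\alpha}{2s}\sqrt{Q/R}$.
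\end{lemma}

\begin{proof}
By convexity we may fix the algorithm's coins. Reveal to it the exact value of each linear form that it tests. Replace each form by its normalized component orthogonal to the earlier ones, and skip it if that component is zero. This gives adaptively chosen orthonormal vectors $c_1,c_2,\dots$.

Given the past, $c_t\cdot\gamma$ is Gaussian with variance $s^2$. Its mean is $0$ in the first case and $\alpha c_t(j)$ in the second. By the chain rule, the Kullback--Leibler divergence of the first law of the transcript from the second is $\frac{\alpha^2}{2s^2}\E\sum_tc_t(j)^2$, with the expectation taken under the first law. The sum of these divergences over $j$ is at most $\alpha^2Q/(2s^2)$. Pinsker's and Jensen's inequalities give the claim.
\end{proof}

\subsection{Incentives decay along the chain}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For any $\theta\in\RR^Z$, in $\Theta$ or not, let $\pi(\theta)\in\OO$ be the expected bet paid when the questions are answered according to $\theta$. Adding the two imitation constraints for a pair of types cancels the money, and gives the usual monotonicity condition \cite{Rochet}:
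\begin{equation}\label{eq:mono}
(\theta-\theta')\cdot(\pi(\theta)-\pi(\theta'))\ge-2\zeta\qquad\text{for }\theta,\theta'\in\Theta .
\end{equation}

Write $\|P\|_A=\sum_{c\in A}|P(c)|$. Define
\begin{gather*}
A_i(x)=\{(i,z,s)\in Z:\Ham(z,x^{i-1})\le b/4\},\\
\phi_i(x)=\sup\big\{\|\pi(\theta)\|_{A_i(x)}:\|\theta-\theta_x\|_\infty\le\sigma\big\}.
\end{gather*}
Let $M_i\le1$ be the mean of $\phi_i(x)$ over uniform $x$. It measures the weight that the mechanism puts on stage $i$. We shall prove that
\begin{equation}\label{eq:rec}
M_{i+1}\le\frac{M_i}2+\frac{6\zeta+48\sigma}\eta\qquad\text{for }1\le i<T.
\end{equation}

Fix $i$. Put $\rho=\eta/48$ and $R=\lceil\sigma^{-7}\rceil$, and note that $\sigma\le1/16$. Draw $x$ uniformly. Given $x$, draw $x_1,\dots,x_R$ independently, each by flipping every bit of block $i$ with probability $\rho$. Each pair $(x,x_j)$ has the same law as $(x_j,x)$.

\medskip\noindent\emph{Step 1: Small lies lead to nearly disjoint portfolios.}
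For each sequence $x$, fix a type $\vartheta_x$ within $\sigma$ of $\theta_x$ such that $P_x=\pi(\vartheta_x)$ satisfies $\|P_x\|_{A_{i+1}(x)}\ge\phi_{i+1}(x)-\sigma$. Let $F_x(c)=|P_x(c)|$ for $c\in A_{i+1}(x)$, and $F_x(c)=0$ otherwise.

Fix $c$ and all blocks other than block $i$. As a function of $x^i$, the quantity $F_x(c)$ vanishes outside a ball of radius $b/4$. Applying Lemma~\ref{lem:overlap} and summing over $c$, we get, for $j\ne l$,
\[
\E\sum_c\min\big(F_{x_j}(c),F_{x_l}(c)\big)\le e^{-\rho b/8}\le\sigma^9 .
\]
Assign each $c$ with $\max_lF_{x_l}(c)>0$ to one index that attains the maximum. Let $v_j\in\{0,\pm1\}^Z$ be the sign of $P_{x_j}$ on the coordinates assigned to $j$, and zero elsewhere. The $v_j$ have disjoint supports. If $c$ is not assigned to $j$, then $F_{x_j}(c)\le\sum_{l\ne j}\min(F_{x_j}(c),F_{x_l}(c))$. Therefore
\begin{equation}\label{eq:gain}
\E[v_j\cdot P_{x_j}]\ge M_{i+1}-\sigma-R\sigma^9\ge M_{i+1}-2\sigma .
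\end{equation}

\medskip\noindent\emph{Step 2: The mechanism cannot tell which portfolio the agent likes.}
Condition on $x,x_1,\dots,x_R$. For $\gamma\in\RR^R$ let $\theta[\gamma]=\theta_x+\sum_l\gamma_lv_l$. With $\gamma\sim\mathcal N(0,\sigma^4I)$, define
\[
\bar\pi=\E_\gamma\,\pi(\theta[\gamma]),\qquad
\pi_j=\E_\gamma\,\pi\big(\theta[\gamma+\tfrac\eta2e_j]\big),\qquad
W_j=\theta_x-\theta_{x_j}+\tfrac\eta2v_j .
\]
We have $\|W_j\|_\infty\le9/8$ and $\Pr[\|\gamma\|_\infty>\sigma]\le2Re^{-1/(2\sigma^2)}\le\sigma$.

If $\|\gamma\|_\infty\le\sigma$, then $\theta[\gamma+\frac\eta2e_j]$ belongs to $\Theta$, and $\theta[\gamma+\frac\eta2e_j]-\vartheta_{x_j}$ is within $2\sigma$ of $W_j$. So \eqref{eq:mono} gives
\[
W_j\cdot\big(\pi(\theta[\gamma+\tfrac\eta2e_j])-P_{x_j}\big)\ge-2\zeta-4\sigma .
\]
For any other $\gamma$ the left side is at least $-3$. Hence $W_j\cdot(\pi_j-P_{x_j})\ge-2\zeta-7\sigma$.

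Each question put to $\theta[\gamma]$ tests an affine inequality in $\gamma$. Apply Lemma~\ref{lem:hide} with $s=\sigma^2$ and $\alpha=\eta/2$, taking the output to be the bet that is paid. Since $Q/R\le\sigma^6$, the average of the $\Delta_j$ is at most $\sigma$. Also $\|\pi_j-\bar\pi\|_1\le2\Delta_j$. It follows that
\[
\frac1R\sum_jW_j\cdot(\bar\pi-P_{x_j})\ge-2\zeta-10\sigma .
\]
Because the $v_j$ have disjoint supports, $\frac1R\sum_jv_j\cdot\bar\pi\le1/R\le\sigma$. Expanding $W_j$, we obtain
\begin{equation}\label{eq:key}
\frac\eta{2R}\sum_jv_j\cdot P_{x_j}\le
\Big(\theta_x-\frac1R\sum_j\theta_{x_j}\Big)\cdot\bar\pi
+\frac1R\sum_j(\theta_{x_j}-\theta_x)\cdot P_{x_j}+2\zeta+11\sigma .
\end{equation}

\medskip\noindent\emph{Step 3: Small lies are cheap on average.}
Let $D_x=\theta_x-\E[\theta_{x_1}\mid x]$. This vector vanishes outside stages $i$ and $i+1$. On stage $i$ it equals $2\rho\theta_x$, which is bounded by $\rho$ and vanishes off $A_i(x)$. On stage $i+1$ it is bounded by $\frac12\cdot\frac8b\cdot\rho b=4\rho$. At a coordinate of stage $i+1$ outside $A_{i+1}(x)$, $\theta_x$ is zero, and $\theta_{x_1}$ is zero unless more than $b/8$ bits were flipped. That event has probability at most $e^{-b/128}\le\sigma$. So for every $P\in\OO$,
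\begin{equation}\label{eq:drift}
D_x\cdot P\le4\rho\big(\|P\|_{A_i(x)}+\|P\|_{A_{i+1}(x)}\big)+\sigma .
\end{equation}

Consider the second term on the right of \eqref{eq:key}. By the symmetry of the pair $(x,x_j)$,
\[
\E[(\theta_{x_j}-\theta_x)\cdot P_{x_j}]=\E[D_{x_j}\cdot P_{x_j}]\le4\rho(M_i+M_{i+1})+\sigma .
\]

Now consider the first term. Given $x$, the vector $\frac1R\sum_j\theta_{x_j}$ has at most $2b2^b$ random coordinates, each an average of $R$ independent variables in $[-\frac12,\frac12]$. The maximal inequality for sub-Gaussian variables gives
\[
\E\Big\|\theta_x-\frac1R\sum_j\theta_{x_j}-D_x\Big\|_\infty\le\sqrt{\frac{\ln(4b2^b)}{2R}}\le\sqrt{b/R}\le\sigma .
\]
Moreover, $\theta[\gamma]$ is within $\sigma$ of $\theta_x$ except with probability $\sigma$. So, for every realization of $x_1,\dots,x_R$,
\[
\|\bar\pi\|_{A_i(x)}+\|\bar\pi\|_{A_{i+1}(x)}\le\phi_i(x)+\phi_{i+1}(x)+\sigma .
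\]
By \eqref{eq:drift}, the first term has expectation at most $4\rho(M_i+M_{i+1})+3\sigma$.

Taking expectations in \eqref{eq:key} and using \eqref{eq:gain},
\[
\frac\eta2M_{i+1}\le8\rho(M_i+M_{i+1})+2\zeta+16\sigma .
\]
Since $8\rho=\eta/6$, this is \eqref{eq:rec}.

\medskip\noindent\emph{Step 4: The last stage.}
Iterating \eqref{eq:rec} gives $M_T\le2^{1-T}+(12\zeta+96\sigma)/\eta$. Let $x'$ be $x$ with the first bit of block $T$ flipped. Then $\theta_x-\theta_{x'}$ has norm $1$ and is supported in $A_T(x)=A_T(x')$. The losses of $\theta_x$ and $\theta_{x'}$ from imitating each other add up to
\[
(\theta_x-\theta_{x'})\cdot\big(\pi(\theta_x)-\pi(\theta_{x'})\big)\le\phi_T(x)+\phi_T(x').
\]
For some $x$ this is at most $2M_T$. Each of the two losses is at least $-\zeta$, so each is at most $2M_T+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the environment above with $T=b$ and with $\eta_0=\eta/(4\varepsilon)$ in place of $\eta$, and multiply every type by $4\varepsilon\le1$. The result has $m=2b^22^b$ basic bets and an $\eta$-learner with $b^2$ questions. A mechanism for it becomes a mechanism for the unscaled environment when all amounts of money are divided by $4\varepsilon$. This divides all payoffs by $4\varepsilon$.

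Let $\sigma=e^{-\eta_0b/4000}$. If $C$ is large enough, then $\sqrt\sigma\le1/(200b)\le\eta_0/200$, so the assumption on $\sigma$ in Proposition~\ref{prop:lower} holds. Suppose that an $(\varepsilon,\tau)$-IC mechanism has $Q\le1/\sigma$. The proposition, with $\zeta=0$, gives types $\theta,\theta'$ at distance $4\varepsilon$ such that $\theta$ loses at most
\[
2^{2-b}+192\sigma/\eta_0\le193\sigma/\eta_0\le\sqrt\sigma
\]
by imitating $\theta'$. The resulting estimate is almost surely within $\varepsilon$ of $\theta'$, and so is not within $\varepsilon$ of $\theta$. Thus $\tau\le\sqrt\sigma$.

In all cases $\max(Q,1/\tau)\ge\sigma^{-1/2}$. Since $\ln m\le2b$, this is at least $m^{\eta/(64000\varepsilon)}$.
\end{proof}

The bound does not depend on our having required the mechanism to be always accurate. When the agent answers as $\theta'$, the estimate misses one of the two types with probability at least $1/2$. So the same proof applies to any truthful mechanism in which strategies that spoil the estimate with probability at least $1/2$ lose $\tau$.

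The proposition also shows that the change of scale in Theorem~\ref{thm:upper} is nearly optimal. Fix $\varepsilon$, let $b$ be large, and take $T=\lceil\ln^2b\rceil$ and $\eta_0=(\ln^2b)/b$. The learner asks $q=Tb$ questions, we have $N=2^q$, and the learner's accuracy is $\eta=O(\varepsilon\log^4h/h)$. Still, $\max(Q,1/\tau)\ge q^{\Omega(\log q)}$ for every $(\varepsilon,\tau)$-IC mechanism. A learner of accuracy $\varepsilon/(15h)$ would guarantee a polynomial overhead.

\section{Concluding remarks}

We have found the worst-case price of incentive compatibility for active learning of linear preferences, up to polynomial factors and the constant in the exponent. For experimental design, the results separate two situations. If the model of preferences is exact and precision is cheap, the analyst can design her questions without regard to incentives and add incentives afterwards. If the model is accurate only up to a small fixed error, a long chain of adaptive questions may be impossible to incentivize at reasonable stakes, although it works perfectly on honest subjects.

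Our results have limits that suggest further work. We count questions, and the analyst's computations may take exponential time. The polynomial in Theorem~\ref{thm:upper} has a large degree, which we have not tried to reduce. The lower bound uses a particular set of bets, and we do not know whether the price can be exponential for beliefs under total variation distance. Finally, all our mechanisms use money to break ties, so they do not cover purely ordinal environments.

\begin{thebibliography}{99}
\small

\bibitem{ACD} E.~Arias-Castro, E.~Cand\`es and M.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Transactions on Information Theory} 59, 2013.

\bibitem{ACH18} Y.~Azrieli, C.~Chambers and P.~Healy. Incentives in experiments: a theoretical analysis. \emph{Journal of Political Economy} 126, 2018.

\bibitem{ACH21} Y.~Azrieli, C.~Chambers and P.~Healy. Constrained preference elicitation. \emph{Theoretical Economics} 16, 2021.

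\bibitem{COVZ} Y.~Cai, A.~Oikonomou, G.~Velegkas and M.~Zhao. An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization. \emph{SODA}, 2021.

\bibitem{DOSE} J.~Chapman, E.~Snowberg, S.~Wang and C.~Camerer. Dynamically optimized sequential experimentation (DOSE) for estimating economic preference parameters. NBER Working Paper 33013, 2024.

\bibitem{Dob} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. \emph{STOC}, 2011.

\bibitem{DR} S.~Dobzinski and S.~Ron. The communication complexity of payment computation. \emph{STOC}, 2021.

\bibitem{DPS} M.~Dud\'ik, S.~Phillips and R.~Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{Journal of Machine Learning Research} 8, 2007.

\bibitem{DHKN} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.

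\bibitem{DRough} S.~Dughmi and T.~Roughgarden. Black-box randomized reductions in algorithmic mechanism design. \emph{SIAM Journal on Computing} 43, 2014.

\bibitem{DV} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. \emph{FOCS}, 2011.

\bibitem{EP} F.~Echenique and S.~Prasad. Incentive compatible active learning. \emph{ITCS}, 2020. arXiv:1911.05171.

\bibitem{FS} R.~Fadel and I.~Segal. The communication cost of selfishness. \emph{Journal of Economic Theory} 144, 2009.

\bibitem{GLT} E.~Gergatsouli, B.~Lucier and C.~Tzamos. The complexity of black-box mechanism design with priors. \emph{EC}, 2019.

\bibitem{Hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers} 5, 2003.

\bibitem{Harrison} G.~Harrison. Theory and misbehavior of first-price auctions. \emph{American Economic Review} 79, 1989.

\bibitem{HK} B.~Hunt and V.~Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12, 1999.

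\bibitem{Prince} C.~Johnson, A.~Baillon, H.~Bleichrodt, Z.~Li, D.~van Dolder and P.~Wakker. Prince: an improved method for measuring incentivized preferences. \emph{Journal of Risk and Uncertainty} 62, 2021.

\bibitem{Kumar} U.~Kumar. Identifiable preference types and optimal menu-choice experiments. arXiv:2610.10207, 2026.

\bibitem{MPX} G.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PW} E.~Price and D.~Woodruff. Lower bounds for adaptive sparse recovery. \emph{SODA}, 2013.

\bibitem{Rochet} J.-C.~Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 1987.

\bibitem{RSTWZ} A.~Rubinstein, R.~Saxena, C.~Thomas, S.~M.~Weinberg and J.~Zhao. Exponential communication separations between notions of selfishness. \emph{STOC}, 2021.

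\end{thebibliography}

\end{document}
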